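# Optimal Tagging for Stationary Traffic: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Globerson showed that a greedy choice of $k$ tags maximizes, within a factor of $1-\frac1e$, the probability that a browsing user reaches a new item. They set aside the item's stationary probability, or PageRank, because each tag adds a link in both directions and this objective is not monotone.

We determine how far their guarantee can be extended to the stationary objective. In our model, users leave with probability $\epsilon$ after each item, and the new item links to its tags uniformly and takes clicks from other items proportionally. We show that no polynomial-time algorithm has a ratio exceeding $4\epsilon/(1+\epsilon)^2$ by a constant. This assumes either the Small-Set Expansion Hypothesis with $\mathrm{P}\ne\mathrm{NP}$, or that 3-SAT has no $2^{O(n^c)}$-time algorithm for any $c<1$.

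For every $\epsilon\le 3-2\sqrt2\approx0.17$, we give a polynomial-time algorithm that attains this ratio. At $\epsilon=0.1$, the value used in the original experiments, the threshold is $40/121$. The worst-case ratio of the original greedy algorithm on this objective is at most $1/10$.

## 1 Introduction

Tags connect the items of an information system. A user viewing a tag can move to an item that carries it, and a user viewing an item can move to one of its tags. The tags given to a new item therefore determine both how users find it and where they go next.

Rosenfeld and Globerson [16] modeled such users as a Markov chain, and asked which $k$ tags maximize the probability of reaching the item. They proved that this objective is monotone and submodular, so that the greedy algorithm gives a $(1-\frac1e)$-approximation. Their objective counts each user at most once. A creator who is paid per view, or ranked by PageRank, cares instead about the item's share of all views. The authors of [16] consider this stationary objective and decide against it, partly because the outgoing link that comes with a tag can lower it. It is natural to ask whether a better algorithm or analysis could extend their guarantee to it.

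In this paper we show that it cannot, under either of two complexity assumptions, and we find the ratio that replaces $1-\frac1e$. Let $\epsilon$ be the probability that a user leaves after viewing an item, and define

$$\kappa(\epsilon)=\frac{4\epsilon}{(1+\epsilon)^2}.$$

We use the transition rule of the experiments in [16]: the new item links to its tags uniformly, and takes clicks from the other items of a tag proportionally. We prove that for every fixed $\epsilon$, improving on $\kappa(\epsilon)$ by a constant is hard, assuming either the Small-Set Expansion Hypothesis or a nearly exponential lower bound for 3-SAT. We also give an algorithm with ratio $\min\{\kappa(\epsilon),\frac12\}$. The two bounds coincide for $\epsilon\le3-2\sqrt2$. This range includes the value $0.1$ used in [16] and the customary PageRank value $0.15$.

The difficulty comes from tags that bring in no new users. A creator can spend most of the budget on a *trap*, a set of tags that users rarely leave, so that users who have seen the item keep returning to it. Traps are hard to find. An algorithm can still select tags that send users straight back to the item, and $\kappa(\epsilon)$ is the worst-case ratio between these two ways of retaining a user. The main work in the upper bound is to show that attracting users in the first place costs no additional factor.

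We formulate the problem in Sec. 3 and prove the lower bound in Sec. 4. In Sec. 5 we show that the quantities in the objective are linear in suitable coordinates, and in Sec. 6 we use this to obtain the matching algorithm. In Sec. 7 we return to the bipartite system of items and tags and compare with the greedy algorithm of [16]. Open questions are listed in Sec. 8.

## 2 Related Work

Avrachenkov and Litvak [2] factor the PageRank of a page into a term for reaching it and a term for returning to it. Our Eq. (2) is this factorization. Outgoing links are optimized in [5], and sets of independently switchable links, without a budget, in [4]. Adding links to match a prescribed PageRank vector is studied in [10].

The closest result, besides [16], is that of Olsen, Viglas and Zvedeniouk [14]. They add $k$ incoming links to a page whose outgoing links are fixed. By maximizing the reaching term greedily and bounding the returning term by its extreme values, they obtain the ratio $(1-d^2)(1-\frac1e)$ for damping factor $d$. In our setting this argument gives $(1-\frac1e)\epsilon$, which is the best previous guarantee we know of. We know of no earlier approximation threshold for links that come in pairs.

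Our algorithm borrows from assortment optimization under the Markov chain choice model. The coordinates of Sec. 5 are analogous to those of the linear program of Feldman and Topaloglu [8]. Our first phase adapts the adjusted prices and threshold rule of Désir, Goyal, Segev and Ye [6]; see also Udwani [17]. Those works give a $\frac12$-approximation, up to an arbitrarily small loss, for revenue under an upper bound on the number of products. Here we must also select tags of negative price. This calls for a stronger form of their guarantee and for a second phase.

Our first reduction starts from the hypothesis of Raghavendra and Steurer [15]. The second follows birthday repetition [1] and Manurangsi's counting approach to densest $k$-subgraph [12]. Its counting step is a robust variant of the colored Kruskal–Katona theorem [9], proved with fingerprints in the manner of [11] and the weight-shifting argument of [13].

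## 3 Problem Formulation

We describe the system by a Markov chain on the tags $[n]$; items are made explicit in Sec. 7. Let $M$ be a stochastic matrix, let $\epsilon\in(0,1)$, and write $\alpha=1-\epsilon$. A session starts at a tag drawn from a distribution $\pi$. At tag $j$ the user views an item. She then leaves with probability $\epsilon$, and otherwise moves to a tag drawn from row $j$ of $M$.

A new item $\sigma$ is given a set of tags $S$. At a tag $j\in S$, the user views $\sigma$ with probability $q_j\in(0,1)$, and behaves as before with probability $p_j=1-q_j$. After viewing $\sigma$ she leaves with probability $\epsilon$, and otherwise moves to a uniformly random tag of $S$. All input numbers are rational. We write $S+j$ for $S\cup\{j\}$.

Let $\mu_j(S)$ be the probability that a session starting at $j$ never reaches $\sigma$. If $J_0=j,J_1,\dots$ is a walk with transition matrix $M$, and $\tau$ is independent of it with $\mathbb P[\tau=t]=\epsilon\alpha^t$, then

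$$\mu_j(S)=\mathbb E\prod_{t\le\tau:\;J_t\in S}p_{J_t}.\tag{1}$$

Hence $\mu_j(S)$ is positive and non-increasing in $S$, and $\mu_j(S+j)<\mu_j(S)$ for $j\notin S$. Define

$$f(S)=1-\langle\pi,\mu(S)\rangle,\qquad Y(S)=\sum_{j\in S}\mu_j(S).$$

The function $f$ is the objective of [16].

After each view of $\sigma$, the probability that the session contains no further view of it is $\epsilon+\alpha Y(S)/|S|$. A session contains $1/\epsilon$ item views in expectation. When sessions follow one another indefinitely, the fraction of views that go to $\sigma$ is therefore

$$g(S)=\frac{\epsilon f(S)}{\epsilon+\alpha Y(S)/|S|}.\tag{2}$$

This is the PageRank of $\sigma$, normalized over items. Note that $\epsilon f(S)\le g(S)\le f(S)$, and that $g(S)$ can be computed by solving a linear system. Given $k\le n$, the *stationary tagging* problem is

$$\max_{1\le|S|\le k}g(S).$$

## 4 Hardness of Approximation

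We use either of the following assumptions.

**(A)** $\mathrm P\neq\mathrm{NP}$, and the Small-Set Expansion Hypothesis [15] holds. The hypothesis states that for every $\eta>0$ there is a $\delta_0>0$ for which the following problem is NP-hard. Given a regular graph on $V$ with normalized adjacency matrix $A$, and $h=\delta_0|V|$, distinguish between two cases:

- some set $U$ of size $h$ has $\mathbf 1_U^\top A\mathbf 1_U\ge(1-\eta)h$;
- every set $U$ of size $h$ has $\mathbf 1_U^\top A\mathbf 1_U\le\eta h$.

**(B)** There is no constant $c<1$ such that 3-SAT on $n_0$ clauses can be decided in time $2^{O(n_0^c)}$.

Assumption (B) is a form of Almost-ETH, as used for example in [18]. It is weaker than ETH. A $2^{o(n)}$-time algorithm for 3-SAT has recently been announced (see [3]), but a bound of that form does not by itself contradict (B).

**Theorem 4.1.** *Fix a rational $\epsilon\in(0,1)$ and any $\delta>0$. Under (A) or (B), stationary tagging has no polynomial-time $(\kappa(\epsilon)+\delta)$-approximation, even when $q_j=\frac12$ for all $j$.*

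We first show that such an algorithm would detect traps. We then construct hard instances of trap detection under each assumption.

### 4.1 Traps

Fix a large integer $L$. A *test instance* of size $h\ge2L^3$ has budget $k=h+\lceil h/L\rceil$, and $q_j=\frac12$ for all $j$. Its tags are partitioned into $V$ and $C$, with $|C|=k^2$. Every row of $M$ is constant on the columns in $C$, and the rows in $C$ are supported on $C$. The distribution $\pi$ is uniform on a set $E\subset C$ of size $\lceil h/L\rceil$. Write $M^t(j,S)=\sum_{l\in S}(M^t)_{jl}$.

- The instance *has a trap* if some $U\subseteq V$ of size $h$ has the following property. For all $t\ge1$, the walk $J$ started uniformly in $U$ leaves $U$ within $t$ steps with probability at most $t/L$.
- The instance is *leaky* if $\sum_{j\in S}M^t(j,S)\le h/(2L^3)$ for all $t\ge1$ and all $S\subseteq V$ with $|S|\le2h$.

**Lemma 4.2.** *The optimum of a test instance is at least $\frac{1+\epsilon}4-O(1/L)$ if it has a trap, and at most $\frac{\epsilon}{1+\epsilon}+O(1/L)$ if it is leaky. The implied constants depend only on $\epsilon$.*

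*Proof.* Given a trap $U$, take $S=U\cup E$, so that $f(S)\ge\frac12$. Let $\theta$ be the first time the walk is outside $U$. For $j\in U$, Eq. (1) gives

$$\mu_j(S)\le\mathbb E\,2^{-(\tau+1)}+\mathbb E_j\,2^{-\theta}=\frac{\epsilon}{1+\epsilon}+\mathbb E_j\,2^{-\theta}.$$

The average of the last term over $U$ is at most $\sum_t2^{-t}t/L=2/L$. Since $|E|\le2h/L$, we get $Y(S)/|S|\le\frac\epsilon{1+\epsilon}+\frac4L$. The denominator in Eq. (2) is then at most $\frac{2\epsilon}{1+\epsilon}+\frac4L$, which proves the first claim.

Now suppose the instance is leaky, and let $S$ be feasible. For all $j$ and $t\ge1$ we have $M^t(j,S\cap C)\le1/k$. Hence $\sum_{j\in S}M^t(j,S)\le h/(2L^3)+1\le h/L^3$. A union bound gives

$$1-\mu_j(S)\le\tfrac12\mathbb 1_{\{j\in S\}}+\sum_{t\ge1}\alpha^tM^t(j,S),$$

and therefore

$$f(S)\le\frac{|S\cap E|}{2|E|}+\frac1{\epsilon k},\qquad Y(S)\ge\frac{|S|}2-\frac h{\epsilon L^3}.$$

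If $|S|\le h/L^2$, then $g(S)\le f(S)=O(1/L)$. Otherwise $Y(S)/|S|\ge\frac12-\frac1{\epsilon L}$ and $f(S)\le\frac12+O(1/L)$. Eq. (2) then gives $g(S)\le\frac\epsilon{1+\epsilon}+O(1/L)$. ∎

The ratio of $\frac\epsilon{1+\epsilon}$ to $\frac{1+\epsilon}4$ is $\kappa(\epsilon)$. For a sufficiently large constant $L$, a $(\kappa(\epsilon)+\delta)$-approximation therefore distinguishes instances with a trap from leaky ones.

### 4.2 Reduction from small-set expansion

Let $\xi=1/(8L^3)$ and $\eta=\xi^3/72$, and take a graph as in (A). We may assume $h\ge2L^3$, since otherwise the graph has bounded size. Build the test instance with $M=A^2$ on $V$ and no transitions from $V$ to $C$.

Suppose $\mathbf 1_U^\top A\mathbf 1_U\ge(1-\eta)h$ for some $U$ of size $h$. An $A$-walk started uniformly in $U$ is, at any given time, at any given vertex with probability at most $1/h$. Each step therefore crosses out of $U$ with probability at most $\eta$. The $M$-walk leaves $U$ within $t$ steps with probability at most $2t\eta\le t/L$, so $U$ is a trap.

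In the other case, every set $W$ of size at most $h$ has $\mathbf 1_W^\top A\mathbf 1_W\le\eta h$. Let $S\subseteq V$ with $|S|\le2h$, and put $S'=\{v:(A\mathbf 1_S)_v>\xi\}$, so that $|S'|\le2h/\xi$. The eigenvalues of $A$ lie in $[-1,1]$, so for $t\ge1$,

$$\mathbf 1_S^\top A^{2t}\mathbf 1_S\le\|A\mathbf 1_S\|^2\le2\xi h+\mathbf 1_{S'}^\top A\mathbf 1_S.$$

Partition $S\cup S'$ into at most $12/\xi$ blocks of size at most $h/2$. Each ordered pair of blocks contributes at most $\eta h$ to the last term, which is thus at most $(12/\xi)^2\eta h=2\xi h$. The total is at most $4\xi h=h/(2L^3)$, so the instance is leaky. This proves Theorem 4.1 under (A).

### 4.3 Reduction from 3-SAT

Dinur's PCP theorem [7] gives a constant $\zeta>0$ and a polynomial-time reduction with the following properties. A 3-CNF formula with $n_0$ clauses is mapped to one with $K$ clauses, where $n_0\le K\le n_0(\log n_0)^{O(1)}$. Satisfiable formulas remain satisfiable. For unsatisfiable ones, no assignment satisfies more than $(1-\zeta)K$ of the new clauses.

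Form a graph $H$ on the literal occurrences of the new formula, joining two of them if they lie in different clauses and are not complementary. Then $H$ has at most $3K$ vertices. Its clique number is $K$ in the satisfiable case, and at most $r=\lfloor(1-\zeta)K\rfloor$ otherwise. In the latter case we use the following count.

**Lemma 4.3.** *Fix $\xi\in(0,1)$, $b\ge1$, and $x,x'$ with $0<3x\le x'\le\frac1{10}$. Let $d=\lceil K^{1-x}\rceil$ and $d'=\lceil K^{1-x'}\rceil$, and suppose $H$ has clique number at most $r$. Let $\mathcal B$ be a family of at most $b\binom K{d'}$ vertex sets of size $d'$. Let $\mathcal A$ consist of the $d$-cliques that have at least a $\xi$ fraction of their $d'$-subsets in $\mathcal B$. Then $|\mathcal A|=o\big(\binom Kd\big)$ as $K\to\infty$, uniformly in $H$ and $\mathcal B$.*

*Proof.* We may assume $\mathcal B\neq\emptyset$. Choose a uniform member of $\mathcal B$ and order it uniformly. For a possible prefix $P$ of length less than $d'$, let $\nu_P(v)$ be the conditional probability that $v$ comes next. Set $w_P(v)=\nu_P(v)+K^{-2}$. These weights sum to at most $1+3/K$, and $-\ln w_P$ takes values in an interval of length $3\ln K$. Every ordering $(v_1,\dots,v_{d'})$ of a member of $\mathcal B$ satisfies

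$$\sum_{t=1}^{d'}-\ln w_{v_{<t}}(v_t)\le\ln(d'!\,|\mathcal B|)\le d'\ln K+\ln b.\tag{3}$$

Fix $Q\in\mathcal A$. Draw a uniform sequence $(v_1,\dots,v_{d'})$ of distinct vertices of $Q$, conditioned on forming a member of $\mathcal B$. Its relative entropy with respect to the unconditioned sequence is at most $\ln(1/\xi)$. Consider the total variation distance between the law of $v_t$ given $v_{<t}$ and the uniform law on $Q\setminus v_{<t}$. By the chain rule, Pinsker's inequality and Jensen's inequality, its expectation, averaged over $t$, is at most $\sqrt{\ln(1/\xi)/(2d')}$.

Taking expectations in Eq. (3), we find a prefix $P$ inside $Q$ such that the average of $-\ln w_P$ over $Q\setminus P$ is at most $\ln K+\chi$, where

$$\chi=\frac{\ln b}{d'}+3\ln K\sqrt{\frac{\ln(1/\xi)}{2d'}}=O(K^{-0.45}\ln K).$$

Assign $Q$ to this prefix. With $l=d-|P|$, we have $\prod_{v\in Q\setminus P}w_P(v)\ge K^{-l}e^{-l\chi}$.

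Next, for any non-negative vertex weights $w$ of total $W$,

$$\sum_{l\text{-cliques }Q'}\ \prod_{v\in Q'}w(v)\le\binom rl\Big(\frac Wr\Big)^l.$$

Indeed, the left side changes affinely when weight is moved between two non-adjacent vertices. It therefore has a maximizer supported on a clique, to which Maclaurin's inequality applies. It follows that the number of cliques assigned to $P$ is at most $\binom rl(K/r)^le^{d(\chi+3/K)}$. For large $K$ we have $d\le\min\{r,K/2\}$, and so

$$\binom rl\Big(\frac Kr\Big)^l=\binom Kl\prod_{i<l}\frac{1-i/r}{1-i/K}\le\binom Kd\exp\Big(-\frac\zeta K\binom{d-d'}2\Big).$$

There are at most $(3K)^{d'}$ prefixes, so

$$\frac{|\mathcal A|}{\binom Kd}\le\exp\Big(d'\ln(3K)+d\big(\chi+\tfrac3K\big)-\frac\zeta K\binom{d-d'}2\Big).$$

The negative term has order $K^{1-2x}$. The positive terms are $O(K^{1-3x}\ln K)$ and $O(K^{0.55-x}\ln K)$, both of smaller order. ∎

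We now build the test instance. For $i=1,\dots,L$, let $x_i=3^{i-L}/10$ and $d_i=\lceil K^{1-x_i}\rceil$. Put $h_0=\prod_i\binom K{d_i}$ and $h=Lh_0$. The set $V$ has $L$ layers, and layer $i$ contains $h_0/\binom K{d_i}$ copies of every $d_i$-clique of $H$. From a copy of a clique in layer $i<L$, the walk moves to a uniform copy of a uniform $d_{i+1}$-subset of that clique. From layer $L$ it moves to a uniform tag of $C$.

If $H$ has a $K$-clique, let $U$ contain all copies of its subsets. This set has $h_0$ tags in each layer, and a walk can leave it only from the last layer. Hence $U$ is a trap.

Otherwise, let $S\subseteq V$ with $|S|\le2h$, and set $\xi=1/(16L^3)$. Consider layers $i$ and $i+t\le L$. Let $\mathcal B$ be the $d_{i+t}$-cliques that have at least a $\xi$ fraction of their copies in $S$. Then $|\mathcal B|\le(2L/\xi)\binom K{d_{i+t}}$. In $t$ steps, a walk from layer $i$ reaches a uniform copy of a uniform $d_{i+t}$-subset of its clique. By Lemma 4.3, all but $o(h_0)$ tags $j$ of layer $i$ therefore have $M^t(j,S)\le2\xi$. Layers with $i+t>L$ contribute nothing. Thus

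$$\sum_{j\in S}M^t(j,S)\le4\xi h+o(h)\le h/(2L^3)$$

for large $K$, and the instance is leaky.

The construction takes time $2^{O(K^{1-x_1}\log K)}$. A polynomial-time $(\kappa(\epsilon)+\delta)$-approximation would thus decide 3-SAT in time $2^{O(n_0^c)}$ with $c=1-x_1/2$, contradicting (B). This completes the proof of Theorem 4.1.

## 5 Proof of Linearity and Price Updates

Since $g$ is not monotone, the algorithm needs a different structure from the one used in [16]. Define

$$y_j(S)=\mathbb 1_{\{j\in S\}}\,\mu_j(S).$$

We call a set function *linear* if it is a fixed linear combination of $y_1,\dots,y_n$. The function $Y$ is clearly linear.

### 5.1 Linearity

**Theorem 5.1.** *Let $D=\operatorname{diag}(q_j/p_j)$ and $\Gamma=(I-\alpha M)^{-1}D$. Then $\mathbf 1-\mu(S)=\Gamma y(S)$ for every $S$.*

*Proof.* Conditioning on the first step shows that $\epsilon+\alpha(M\mu)_j$ equals $\mu_j$ for $j\notin S$, and $\mu_j/p_j$ for $j\in S$. Hence

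$$(I-\alpha M)(\mathbf 1-\mu)=\epsilon\mathbf 1+\alpha M\mu-\mu=Dy.\qquad∎$$

**Corollary 5.2.** *Both $f$ and $\Psi(S)=\sum_j(1-\mu_j(S))$ are linear.*

### 5.2 Prices

For a linear function $F$, a set $T$ and a tag $j\notin T$, define the *price*

$$F_j^T=\frac{F(T+j)-F(T)}{\mu_j(T+j)}.$$

The prices at $T$ determine $F$ on all supersets of $T$, and they are easy to update.

**Theorem 5.3.** *For every linear $F$ and every $S\supseteq T$,*

$$F(S)=F(T)+\sum_{j\notin T}F_j^T\,y_j(S).\tag{4}$$

*Moreover, for distinct $i,j\notin T$ there is a $\lambda\ge0$, independent of $F$, such that*

$$F_j^{T+i}=F_j^T-\lambda F_i^T.\tag{5}$$

*Proof.* We first check that the principal submatrix $(I+\Gamma)_{TT}$ is invertible. Let $z$ be supported on $T$, with $z+\Gamma z=0$ on $T$, and put $v=\Gamma z$. Then $(I-\alpha M+D_T)v=0$, where $D_T$ is $D$ with the entries outside $T$ set to zero. This matrix is strictly diagonally dominant, so $v=0$ and hence $z=0$.

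For $S\supseteq T$, Theorem 5.1 gives $y+\Gamma y=\mathbf 1$ on $T$. The coordinates of $y(S)$ in $T$ are therefore a fixed affine function of those outside $T$, and so is $F(S)$. Evaluating at $S=T$ and $S=T+j$ identifies the coefficients and proves Eq. (4).

Subtracting Eq. (4) for $S=T+i$ from Eq. (4) for $S=T+i+j$ gives Eq. (5), with

$$\lambda=\frac{\mu_i(T+i)-\mu_i(T+i+j)}{\mu_j(T+i+j)}\ge0.\qquad∎$$

## 6 Optimization

**Theorem 6.1.** *Stationary tagging has a deterministic polynomial-time approximation algorithm with ratio $\beta=\min\{\kappa(\epsilon),\frac12\}$.*

Fix a size $m\le k$ and a target $\gamma>0$, and consider the linear function

$$R(S)=\frac{\epsilon m}\gamma f(S)-\alpha Y(S).$$

By Eq. (2), a set of size $m$ has $g(S)\ge\gamma$ if and only if $R(S)\ge\epsilon m$.

Write $a_j^T=R_j^T$ and $\psi_j^T=\Psi_j^T$. By Eq. (1), $\psi_j^T>0$. Adding $j$ to $T$ does not decrease $f$, and increases $Y$ by at most $\mu_j(T+j)$. Hence $a_j^T\ge-\alpha$.

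The algorithm has two phases. The first selects tags that each add at least $\epsilon$ to $R$. The second fills the remaining places as cheaply as it can.

> **Algorithm 1.** StationaryTagOpt$(m,\gamma)$
>
> 1. Initialize $T=X=\emptyset$.
> 2. While $|T|<m$ and some $j\notin T\cup X$ has $a_j^T>0$:
>    - Let $i\notin T\cup X$ maximize $a_i^T/\psi_i^T$.
>    - If $R(T+i)-R(T)\ge\epsilon$, *accept* $i$ into $T$. Otherwise *reject* it into $X$.
> 3. Set $u_j=\max\{0,-a_j^T\}/\alpha$ for $j\notin T$, and $u_j=0$ for $j\in T$. Set $S=T$.
> 4. While $|S|<m$, add to $S$ a tag $j\notin S$ that minimizes $u_j\,\mu_j(S+j)$.
> 5. Return $S$.

Note that $u_j\in[0,1]$. We begin with the first phase.

**Lemma 6.2.** *Suppose step 2 ends with $|T|<m$. Then $u_j=0$ for $j\in X$, and every set $O$ satisfies*

$$R(T)\ge R(O)-\epsilon|O\cap X|+\alpha\sum_{j\in O}u_j\,\mu_j(O\cup T).$$

*Proof.* We maintain a number $\rho>0$ such that

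$$a_j^T\ge\rho\psi_j^T\quad(j\in X),\qquad a_j^T\le\rho\psi_j^T\quad(j\notin T\cup X).\tag{6}$$

Initially any large $\rho$ will do. When $i$ is picked, we lower $\rho$ to $a_i^T/\psi_i^T$, which preserves Eq. (6). Rejecting $i$ also preserves it. If $i$ is accepted, then $i$ has price zero for the linear function $R-\rho\Psi$. By Eq. (5), the other prices of this function do not change, so Eq. (6) again persists. In particular, tags in $X$ always have positive price, and so $u_j=0$ on $X$.

Now define

$$\Lambda(W)=\sum_{j\notin T\cup X}a_j^T\,y_j(W),\qquad\Phi=R(T)+\epsilon|O\cap X|+\Lambda(O\cup T).$$

Initially $\Phi=R(O)$, by Eq. (4). We show that $\Phi$ never decreases.

Rejecting a tag outside $O$ has no effect on $\Phi$. Rejecting $i\in O$ changes it by

$$\epsilon-a_i^T\mu_i(O\cup T)\ge\epsilon-a_i^T\mu_i(T+i)>0.$$

Suppose $i$ is accepted. Let $W=O\cup T$, $W'=W+i$ and $\Delta_j=y_j(W')-y_j(W)$. For $j\ne i$ we have $\Delta_j\le0$, while $a_i^T=\rho\psi_i^T$. By Eqs. (6) and (4),

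$$\Lambda(W')-\Lambda(W)\ge\rho\sum_{j\notin T\cup X}\psi_j^T\Delta_j\ge\rho\sum_{j\notin T}\psi_j^T\Delta_j=\rho\big(\Psi(W')-\Psi(W)\big)\ge0.$$

So replacing $W$ by $W'$ does not decrease $\Phi$. Furthermore, Eq. (4) gives

$$R(T)+\Lambda(W')=R(W')-\sum_{j\in X}a_j^T\,y_j(W'),$$

and the same identity holds after $T$ is replaced by $T+i$. Since $a_i^T>0$, Eq. (5) gives $a_j^{T+i}\le a_j^T$. Hence this replacement does not decrease $\Phi$ either.

At termination, $a_j^T=-\alpha u_j$ for all $j\notin T\cup X$. The inequality $\Phi\ge R(O)$ is then the claim. ∎

The next lemma handles the second phase. It shows that if no single tag is cheap to add, then no trap can make the remaining tags much cheaper.

**Lemma 6.3.** *Let $Z\subsetneq[n]$ and $s=\min_{j\notin Z}u_j\mu_j(Z+j)$. Then every $j\notin Z$ satisfies*

$$u_j\,\mu_j([n])\ge\frac{\epsilon s}{1-\alpha s}.$$

*Proof.* Let $b=\min_{l\notin Z}\mu_l([n])$. Start a session at $j\notin Z$, and follow it until it reaches $\sigma$, ends, or next arrives at a tag outside $Z$. Let $z_0$ and $z_1$ be the probabilities of the second and third outcomes. These are the same whether the chosen set is $Z+j$ or $[n]$. Therefore

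$$\mu_j(Z+j)\le z_0+z_1,\qquad\mu_j([n])\ge z_0+z_1b.$$

Considering the first step gives $z_0\ge\epsilon p_j\ge\epsilon(z_0+z_1)$. Hence $z_0+z_1b\ge(z_0+z_1)(\epsilon+\alpha b)$, and so

$$u_j\,\mu_j([n])\ge s(\epsilon+\alpha b)\quad\text{for all }j\notin Z.$$

Applying this to a tag attaining $b$, and using $u_j\le1$, gives $b\ge s(\epsilon+\alpha b)$. Equivalently, $\epsilon+\alpha b\ge\epsilon/(1-\alpha s)$. Substituting this in the last display proves the lemma. ∎

*Proof of Theorem 6.1.* Suppose some $O$ of size $m$ has $\beta g(O)\ge\gamma$. We show that Algorithm 1 returns a set with $R(S)\ge\epsilon m$. If step 2 ends with $|T|=m$, this is immediate, so assume $|T|<m$.

By Eq. (2), $\frac{\epsilon m}\gamma f(O)\ge\frac1\beta(\epsilon m+\alpha Y(O))$. Hence

$$R(O)\ge\sum_{j\in O}\Big[\frac\epsilon\beta+\alpha\Big(\frac1\beta-1\Big)\mu_j(O)\Big].$$

We combine this with Lemma 6.2. Using $\beta\le\frac12$, $u_j\le1$, and the monotonicity of $\mu_j$, we obtain

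$$R(T)\ge\sum_{j\in O}B_j,\qquad B_j=\begin{cases}\epsilon&j\in X,\\[2pt]\big(\epsilon+\alpha u_j\mu_j([n])\big)/\beta&j\notin X.\end{cases}\tag{7}$$

In particular, every $B_j$ is at least $\epsilon$.

Step 4 runs $m'=m-|T|$ times. Let $Z_t$ be the current set before its $t$-th iteration, and let $s_t$ be the minimum attained in that iteration. We claim that

$$B_j\ge\epsilon+\alpha s_t\quad\text{for all }j\in O\setminus Z_t.\tag{8}$$

This is clear if $s_t=0$. Otherwise $u_j>0$, so $j\notin X$. Lemma 6.3 and $\beta\le\kappa(\epsilon)$ then give

$$B_j\ge\frac{\epsilon}{\beta(1-\alpha s_t)}\ge\frac{(1+\epsilon)^2}{4(1-\alpha s_t)}\ge\epsilon+\alpha s_t.$$

The last step is the AM–GM inequality for $1-\alpha s_t$ and $\epsilon+\alpha s_t$, whose sum is $1+\epsilon$.

Since $|O\setminus Z_t|\ge m'-t+1$, we can pick distinct tags $o_t\in O\setminus Z_t$ in the order $t=m',\dots,1$. Eqs. (7) and (8) now give $R(T)\ge\epsilon m+\alpha\sum_ts_t$. Finally, by Eq. (4) and the monotonicity of $\mu_j$,

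$$R(S)\ge R(T)-\alpha\sum_{j\in S\setminus T}u_j\mu_j(S)\ge R(T)-\alpha\sum_ts_t\ge\epsilon m.$$

It remains to find $m$ and $\gamma$. Let $g_m$ be the optimum over sets of size $m$. For each $m\le k$ we bisect on $\gamma\in[0,1]$, keeping the best set found. If the returned set has value below $\gamma$, we have just shown that $\gamma>\beta g_m$. After $N$ rounds we therefore hold a set with $g(S)\ge\beta g_m-2^{-N}$.

By Cramer's rule, $g(S)$ and $\beta g_m$ are rationals of polynomial bit length. For a polynomial $N$, the last inequality thus implies $g(S)\ge\beta g_m$. Each round solves $O(n^2)$ linear systems. We output the best set over all $m$. ∎

Since $\kappa(\epsilon)\le\frac12$ exactly when $\epsilon\le3-2\sqrt2$, Theorems 4.1 and 6.1 give the threshold.

**Corollary 6.4.** *Fix a rational $\epsilon$ with $0<\epsilon\le3-2\sqrt2$. Under (A) or (B), the best constant approximation ratio for stationary tagging in polynomial time is exactly $4\epsilon/(1+\epsilon)^2$.*

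## 7 Optimal Tagging

We now relate these results to the bipartite system of [16]. There, a user moves from a tag to an item, and then, unless she leaves, to one of that item's tags. Our matrix $M$ is the product of these two transition matrices. Conversely, any stochastic $M$ arises in this way if links may have probability zero in one direction. Tag $j$ simply leads to a single item, which leads to tags according to row $j$ of $M$.

The experiments in [16] use a more restricted *weighted model*. Every item has a positive weight. A tag leads to its items in proportion to their weights, and an item leads to its tags uniformly. If $\sigma$ has weight $w$ and the other items of tag $j$ have total weight $W_j$, then $q_j=w/(w+W_j)$. The threshold is unchanged in this model.

**Theorem 7.1.** *Under (A), Theorem 4.1 and Corollary 6.4 hold for the weighted model, with the initial distribution given as part of the input.*

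*Proof.* The weighted model is a special case of Sec. 3, so Theorem 6.1 applies. It suffices to realize the instances of Sec. 4.2. Let the graph have degree $\Delta$. For each vertex, create an item of weight 1 whose tags are the neighbors of that vertex. Add one item of weight $\Delta$ that carries all tags of $C$, and give $\sigma$ weight $\Delta$. Then $W_j=\Delta$ and $q_j=\frac12$ for every tag. The matrix $M$ equals $A^2$ on $V$ and is uniform on $C$, as required. ∎

We finish by measuring the algorithm of [16] against the threshold.

**Theorem 7.2.** *The worst-case ratio for $g$ of the greedy algorithm for $f$ lies between $(1-\frac1e)\epsilon$ and $\epsilon$. The upper bound also holds for an exact maximizer of $f$.*

*Proof.* The lower bound follows from $\epsilon f\le g\le f$ and the guarantee of [16].

For the upper bound, take $k=1$ and three tags, with $M_{j3}=1$ for all $j$. For a small $\eta>0$, let $\pi=(\eta,1-\eta,0)$ and $q=(1-\eta,\ \eta+\eta^2,\ \eta^2)$. Then

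$$f(\{1\})=\eta(1-\eta),\qquad f(\{2\})=\eta(1-\eta^2),\qquad f(\{3\})\le\eta^2/\epsilon,$$

so tag 2 is chosen. However, $Y(\{1\})=\eta$ and $Y(\{2\})=1-\eta-\eta^2$. By Eq. (2), $g(\{2\})/g(\{1\})\to\epsilon$ as $\eta\to0$. ∎

At $\epsilon=0.1$, the worst-case ratio of greedy thus lies between $0.063$ and $0.1$, while the threshold is $40/121\approx0.331$.

The general framework of [16] also lets $\sigma$ take clicks from other items non-proportionally. Theorem 4.1 covers this larger class, as does the lower bound in Theorem 7.2. Under (A) or (B), the best ratio there is therefore $\Theta(\epsilon)$, and greedy is optimal up to a factor of $4e/(e-1)$. Our matching algorithm does require the proportional rule.

## 8 Conclusions

We asked how far the guarantee for optimal tagging extends when the goal is the item's share of all views. Under either of two complexity assumptions, no constant ratio independent of the leaving probability is possible. With proportional clicks, uniform outgoing links and $\epsilon\le3-2\sqrt2$, the best ratio is exactly $4\epsilon/(1+\epsilon)^2$.

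Several cases remain open. For larger $\epsilon$, our bounds are $\frac12$ and $\kappa(\epsilon)$. For non-proportional click models, we determine the ratio only up to a constant factor. Our hard instances start users on a small subset of the tags, so a uniform start over all candidate tags may allow a better ratio. Finally, we have not shown that the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.
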